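# Feasibility Implies Safety and Stability in Model-Based Constrained Approximate Dynamic Programming: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning controller for a safety-critical system must respect constraints while it learns. Chakrabarty, Quirynen, Danielson, and Gao proposed a policy iteration for constrained linear systems whose evaluation step is a semidefinite program. Their main theorem asserts constraint satisfaction and asymptotic stability. For their model-based algorithm we prove each assertion in one line, assuming, as they tacitly do, that the programs are feasible. The proof uses no property of policy improvement and gives an exponential rate under a weaker parameter condition. It covers learning cycles of any length if each gain is evaluated when it is engaged. If gains are evaluated only after use, stability of the noise-free loop still follows, but an example shows that constraints can be violated. A second example refutes their separate claim of convergence to the optimal regulator.

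## 1 Introduction

Approximate dynamic programming (ADP) improves a controller by alternating between policy evaluation and policy improvement. For the discrete-time linear quadratic regulator (LQR), the exact form of this iteration goes back to Hewer [2]. It takes no account of limits on states or inputs.

Chakrabarty, Quirynen, Danielson, and Gao [1] introduced such limits by turning policy evaluation into a semidefinite program (SDP) that also produces an invariant ellipsoid. Constrained ADP was later applied to servomotors [3]. The main result [1, Theorem 1] states that the closed loop satisfies its constraints and is asymptotically stable. The only proof we know is the original one. It treats the loop as a switched system, shows that a whole family of Lyapunov functions decreases over each learning cycle, and relies on a contraction property of the improved policy. That property is false in general (Remark 2).

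Our observation is that the improvement step need not be analyzed. Each gain is itself evaluated, and the constraints of its own evaluation give the result, with the Euclidean norm as the only measure of progress. The **contributions** are as follows, all under the assumption that the SDPs are feasible:

- (i) We give a short proof of [1, Theorem 1] for the model-based algorithm, and for longer cycles whose gains are evaluated when engaged.
- (ii) For noise-free evaluation after use, we prove stability by the same argument. We show that constraint satisfaction can fail, and that it holds for small initial states if the ellipsoid levels are chosen maximal.
- (iii) We refute the convergence claim [1, Theorem 2]. For the model-based algorithm with eventually full improvement steps, we replace it by a necessary and sufficient condition.

The ingredients are classical. The matrix inequality that encodes the constraints is used as in [1] and in predictive control [4]. The decay bound is the dwell-time estimate of Morse and Hespanha [5, 6], which also appears in online switching control [7]. The principle that feasibility suffices for stability is familiar from [8]. Our convergence criterion adapts the standard analysis of approximate policy iteration [9, Section 6.2]; see [10–13] for robustness results specific to the LQR.

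Sections 2–4 fix the notation, the problem, and the algorithm. Section 5 opens with the main proof, which is independent of everything after it. Section 6 contains the two counterexamples, and Section 7 concludes.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. For $P\succ0$ and $\rho>0$, let $\mathcal E_P^\rho=\{x:x^\top Px\le\rho\}$. In a matrix relation, $o(1)$ denotes a symmetric matrix that tends to zero as $t\to\infty$.

## 3 Motivation

### 3.1 Problem statement

The closed loop in [1, Theorem 1] is

$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=K_tx_t,\qquad t=0,1,\dots \tag{1}$$

It contains no exploration noise. States and inputs must stay in compact polytopes $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$, where $\mathbb X\times\mathbb U$ is described by

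$$c_k^\top x+d_k^\top u\le1,\qquad k=1,\dots,r. \tag{2}$$

Put $A_K=A+BK$ and $g_k(K)=c_k+K^\top d_k$. Under $u=Kx$, the left side of (2) equals $g_k(K)^\top x$. The setting of [1] includes two assumptions.

**Assumption 1.** *The pair $(A,B)$ is stabilizable, and a stabilizing gain $K_0$ is given.*

**Assumption 2.** *An ellipsoid $\mathcal E_{P_0}^{\rho_0}\subset\mathbb X$ is given that is invariant under $A_{K_0}$ and is mapped into $\mathbb U$ by $K_0$.*

Whether the designer knows $A$ plays no part in our proofs.

### 3.2 The discrete-time LQR

Fix weights $Q\succeq0$ and $R\succ0$ with $(A,Q^{1/2})$ observable. For $P\succeq0$, define

$$T_K(P)=Q+K^\top RK+A_K^\top PA_K,\qquad K^\star(P)=-(R+B^\top PB)^{-1}B^\top PA. \tag{3}$$

Completing the square, with $K^\star=K^\star(P)$, gives

$$T_K(P)-T_{K^\star}(P)=(K-K^\star)^\top(R+B^\top PB)(K-K^\star)\succeq0. \tag{4}$$

The LQR solution is the pair $P_\infty\succ0$, $K_\infty=K^\star(P_\infty)$ for which $T_{K_\infty}(P_\infty)=P_\infty$ and $A_{K_\infty}$ has spectral radius below one [14]. These facts are needed only when we discuss convergence.

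## 4 Constrained ADP

Time is divided into learning cycles $t_i\le t<t_{i+1}$, with $t_0=0$ and $t_{i+1}-t_i\ge N\ge1$. Fix $0<\alpha_1\le\alpha_2$ and $0<\lambda<1$, and put $\kappa=\alpha_2/\alpha_1$. The parameter condition of [1] is

$$\kappa^2\lambda^N<1. \tag{5}$$

### 4.1 Model-based constrained policy iteration

To *evaluate* a gain $K$ at a state $x$ is to minimize $\|T_K(P)-P\|$ over symmetric $P$ and $\rho>0$, subject to

$$A_K^\top PA_K\preceq\lambda P, \tag{6a}$$

$$x^\top Px\le\rho, \tag{6b}$$

$$\rho\,g_k(K)g_k(K)^\top\preceq P\qquad(k=1,\dots,r), \tag{6c}$$

$$\alpha_1I\preceq P\preceq\alpha_2I. \tag{6d}$$

This is the program [1, (18)]. Condition (6c) says exactly that $u=Kx$ satisfies (2) throughout $\mathcal E_P^\rho$.

To *improve* $K$ is to replace it by $K+\gamma(K^\star(P)-K)$. Backtracking selects the first $\gamma\in\{1,\beta,\beta^2,\dots\}$, for a fixed $0<\beta<1$, at which the new gain satisfies (6c). We take $\gamma=0$ if there is none.

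The model-based algorithm of [1] has $t_i=i$ and $N=1$. It evaluates $K_t$ at $x_t$ to obtain $(P_{t+1},\rho_{t+1})$, and improves $K_t$ to obtain $K_{t+1}$.

More generally, we say that gains are **evaluated when engaged** if $K_{t_i}$ is evaluated at $x_{t_i}$ and held throughout cycle $i$. This is the timing used in the proof of constraint satisfaction in [1].

### 4.2 Data-driven constrained policy iteration

The data-driven program [1, (23)] has a different timing. We say that gains are **evaluated after use** if, for each cycle $i$, the following hold.

- Every gain used in the cycle satisfies (6c) for the previous pair $(P_i,\rho_i)$. Backtracking ensures this.
- At the last instant of the cycle, a pair $(P_{i+1},\rho_{i+1})$ is computed. It satisfies (6b) at the current state, (6c) for every gain of the cycle, (6d), and the sampled form of (6a):

$$x_{t+1}^\top P_{i+1}x_{t+1}\le\lambda\,x_t^\top P_{i+1}x_t,\qquad t_i\le t<t_{i+1}. \tag{7}$$

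As in [1, (23)], every sample of the cycle is included, and the gain may vary within the cycle. The objective there has a term that rewards large $\rho$. When this term has positive weight, $\rho_{i+1}$ is *maximal*: it is the largest level that (6c) allows for $P_{i+1}$ and the gains of the cycle.

Both schemes are defined for all time only under the following assumption. It is tacit in [1], whose proof applies the constraints of every program.

**Assumption 3.** *Every evaluation program posed by the iteration is feasible.*

## 5 Constraint Satisfaction, Stability, and Algorithm Convergence

Put $\theta=\lambda\kappa^{1/N}$. Since $\kappa\ge1$, condition (5) implies $\theta<1$.

**Theorem 1.** *Suppose that gains are evaluated when engaged, as in the model-based algorithm, that Assumption 3 holds, and that $\theta<1$. Then the closed loop (1) satisfies, for all $t\ge0$:*

*(i) $x_t\in\mathbb X$ and $u_t\in\mathbb U$;*

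*(ii) $\|x_t\|^2\le\kappa\,\theta^t\|x_0\|^2$. In particular, it is asymptotically stable.*

*Proof.* Let $s=t_i$, and let $(P,\rho)$ be feasible for $K_s$ at $x_s$. By (6a),

$$x_t^\top Px_t\le\lambda^{t-s}\,x_s^\top Px_s,\qquad s\le t\le t_{i+1}. \tag{8}$$

(i) For $s\le t<t_{i+1}$, conditions (6c), (8), and (6b) give

$$\rho\,(c_k^\top x_t+d_k^\top u_t)^2\le x_t^\top Px_t\le\rho,$$

which implies (2).

(ii) By (8) and (6d), $\|x_t\|^2\le\kappa\lambda^{t-s}\|x_s\|^2$. The factor $\kappa\lambda^{t-s}$ is at most $\theta^{t-s}$ for a complete cycle, where $t-s\ge N$, and at most $\kappa\theta^{t-s}$ for an incomplete one. Multiplying over the cycles up to time $t$ gives the bound. ∎

**Remark 1.** For the model-based algorithm even (8) is unnecessary. With $(P,\rho)=(P_{t+1},\rho_{t+1})$, the whole proof is

$$\rho\,(c_k^\top x_t+d_k^\top u_t)^2\le x_t^\top Px_t\le\rho,$$

$$\alpha_1\|x_{t+1}\|^2\le x_{t+1}^\top Px_{t+1}\le\lambda\,x_t^\top Px_t\le\lambda\alpha_2\|x_t\|^2.$$

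Since $\lambda\alpha_2<\alpha_1$, each step is a Euclidean contraction. No invariant sets or switching arguments are involved.

**Remark 2.** Assumption 3 does not follow from Assumptions 1 and 2, even if the first program is feasible. Take $A=2$, $B=Q=1$, $R=3$, $K_0=-3/2$, $\mathbb X=[-1,1]$, $\mathbb U=[-2,2]$, $\lambda=1/4$, and $\alpha_1=\alpha_2=P_0=\rho_0=x_0=1$. The first evaluation returns $P=\rho=1$, and backtracking accepts $K^\star(1)=-1/2$. Then $A_{K_1}=3/2$, so the next program is infeasible. This also disproves the assertion, used in the proof in [1], that $K^\star(P)$ inherits (6a).

There is a simple remedy in the spirit of [4, 8]: if the program for a new gain is infeasible, keep the old gain. By (8), the old pair is still feasible at the new state. With this rule, Theorem 1 needs feasibility only at $t=0$.

The proof of (ii) does not depend on when $P$ is computed, so it also applies to the data-driven timing.

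**Theorem 2.** *Suppose that gains are evaluated after use, and that Assumptions 2 and 3 and condition (5) hold. Then the closed loop (1) satisfies conclusion (ii) of Theorem 1. It also satisfies conclusion (i) if every $\rho_{i+1}$ is maximal and $\kappa\|P_0\|\|x_0\|^2\le\rho_0$.*

*Proof.* Inequality (7) gives (8) with $P=P_{i+1}$, and (ii) follows as before. Moreover, each complete cycle multiplies $\|x\|^2$ by at most $\kappa\lambda^N<1/\kappa$. Hence $\|x_t\|^2\le\kappa^{1-i}\|x_0\|^2$ throughout cycle $i$.

For (i), scale $P_0$ and $\rho_0$ together so that $\|P_0\|=\alpha_2$. For every $t$ in cycle $i$ and every $g=g_k(K_t)$,

$$\rho_i\,gg^\top\preceq P_i\preceq\alpha_2I\preceq\kappa P_{i+1}.$$

Maximality gives $\rho_{i+1}\ge\rho_i/\kappa$ for all $i$. Therefore $\|g\|^2\le\alpha_2/\rho_i\le\alpha_2\kappa^i/\rho_0$, and

$$(g^\top x_t)^2\le\kappa\alpha_2\|x_0\|^2/\rho_0\le1.\qquad∎$$

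Section 6.1 shows that the condition on $x_0$ cannot be relaxed to $x_0\in\mathcal E_{P_0}^{\rho_0}$.

We turn to convergence. Theorem 2 of [1] asserts that the model-based iterates tend to $(P_\infty,K_\infty)$ whenever

$$\alpha_1I\preceq P_\infty\preceq\alpha_2I,\qquad \lambda\ge\big\|I-P_\infty^{-1/2}(Q+K_\infty^\top RK_\infty)P_\infty^{-1/2}\big\|. \tag{9}$$

(The printed condition on $\alpha_2$ is weaker still.) Section 6.2 refutes this assertion: constraints (6a) and (6d) can stay active however small the state becomes. The following criterion holds instead.

**Theorem 3.** *Consider the model-based algorithm under Assumptions 1 and 3, with $\kappa\lambda<1$. Suppose that $K_t=K^\star(P_t)$ for all large $t$. Then $(P_t,K_t)\to(P_\infty,K_\infty)$ if and only if the objective values $\|T_{K_t}(P_{t+1})-P_{t+1}\|$ tend to zero.*

*Proof.* Necessity follows from continuity. For sufficiency, write $T_t=T_{K_t}$. By (6a) and (6d), $\|A_{K_t}\|^2\le\kappa\lambda<1$. This gives a comparison rule:

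$$X_t\preceq T_t(X_t)+o(1)\ \text{ and }\ T_t(Y_t)\preceq Y_t+o(1)\quad\Longrightarrow\quad X_t\preceq Y_t+o(1).$$

Indeed, $Z_t=X_t-Y_t$ satisfies $Z_t\preceq A_{K_t}^\top Z_tA_{K_t}+o(1)$. The positive part $z_t$ of its largest eigenvalue thus satisfies $z_t\le\kappa\lambda z_t+o(1)$, so $z_t\to0$.

By hypothesis, $P_{t+1}$ can play the role of either $X_t$ or $Y_t$. By (4), we have $P_\infty\preceq T_t(P_\infty)$ and, for large $t$, $T_t(P_t)\preceq T_{t-1}(P_t)=P_t+o(1)$. The rule therefore gives

$$P_\infty\preceq P_{t+1}+o(1),\qquad P_{t+1}\preceq P_t+o(1). \tag{10}$$

The second relation and (4) yield

$$P_{t+1}=T_t(P_{t+1})+o(1)\preceq T_t(P_t)+o(1)\preceq T_{K_\infty}(P_t)+o(1).$$

So $E_t=P_t-P_\infty$ satisfies $E_{t+1}\preceq A_{K_\infty}^\top E_tA_{K_\infty}+o(1)$. Since $E_t\preceq\alpha_2I$ for $t\ge1$, iterating a fixed number $j$ of times gives

$$E_{t+j}\preceq\alpha_2\|A_{K_\infty}^j\|^2I+o(1).$$

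The first term is arbitrarily small for large $j$. Together with the first relation in (10), this shows that $E_t\to0$. Continuity of $K^\star$ then gives $K_t\to K_\infty$. ∎

## 6 Numerical Examples

### 6.1 A constraint violation under evaluation after use

Let $B=Q=I$ and $R=\eta I$, with $\eta$ chosen below, and let

$$A=\begin{bmatrix}1/2&4\\-1/16&1/2\end{bmatrix},\qquad K_0=\operatorname{diag}(\tfrac14,\tfrac12)-A,\qquad D=\operatorname{diag}(1,64).$$

Then $A^\top DA=D/2$, and $A$ has eigenvalues $(1\pm\mathrm i)/2$. Take $\alpha_1=1$, $\alpha_2=64$, $\lambda=0.7$, and $t_i=24i$. Condition (5) holds because $\kappa^2\lambda^{24}=0.98^{12}$. Let

$$\mathbb X=[-1,1]\times[-2^{23},2^{23}],\qquad\mathbb U=[-2^{26},2^{26}]^2,\qquad P_0=\operatorname{diag}(1,2^{-46}),\qquad\rho_0=1.$$

Assumptions 1 and 2 hold, and $x_0=(1/2,\,3\cdot2^{21})$ lies in $\mathcal E_{P_0}^{\rho_0}$. Hold each gain for one cycle, evaluate it at the last instant using either (6a) or (7), and improve it as in Section 4.1. The choice of objective will not matter.

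*Every program is feasible.* We have $x_{23}=(2^{-47},3/4)$, so $(I,1)$ is feasible for the first program. Every $P$ satisfying (6d) has $\|K^\star(P)\|\le64\|A\|/\eta$. By continuity, we can fix $\eta$ so large that every gain $K$ in this ball has three properties:

- $\|K\|\le1$;
- $A_K^\top DA_K\preceq0.7D$;
- the eigenvalues of $A_K$ lie off both coordinate axes.

Such a gain always passes the backtracking test. The state rows of (6c) do not depend on $K$, and they force $\rho\le64$. The input rows then satisfy $\rho\|g_k(K)\|^2\le64\cdot2^{-52}<\alpha_1$. Hence all gains from time $24$ onward lie in the ball.

Since $x_{24}=(2^{-49},3/8)$, we get $x_t^\top Dx_t\le10\cdot0.7^{\,t-24}<1$ for $t\ge47$. Also $\|g_k(K_t)\|\le1$ and $D\succeq I$. Thus $(D,1)$ is feasible for every later program.

*A constraint is violated.* The first coordinate of $x_{25}$ is at least $4\cdot\frac38-\|x_{24}\|>1$, so $x_{25}\notin\mathbb X$.

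The data are sufficiently exciting. Within each cycle, any three consecutive states are pairwise non-parallel, so the matrices $x_tx_t^\top$ span the symmetric $2\times2$ matrices. So do the regressors $x_tx_t^\top-x_{t+1}x_{t+1}^\top$, because $X\mapsto X-A_KXA_K^\top$ is invertible for stable $A_K$.

### 6.2 A non-optimal fixed point of the model-based algorithm

Let

$$A=\begin{bmatrix}0&0\\1/2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=3I,\qquad R=1,\qquad K_0=\begin{bmatrix}-1/4&0\end{bmatrix}.$$

Take $\alpha_1=1$, $\alpha_2=4$, $\lambda=1/64$, $\mathbb X=[-1,1]^2$, $\mathbb U=[-1,1]$, $P_0=\operatorname{diag}(4,1)$, and $\rho_0=1$. Assumptions 1 and 2 and condition (5) hold. The pair $(P_0,1)$ is feasible for $K_0$ at every state of the invariant set $\mathcal E_{P_0}^1$.

For $K=K_0$, the $(1,1)$ entry of (6a) reads $4P_{22}\le P_{11}$. With (6d), this forces $P_{11}=4$ and $P_{22}=1$, and then $P\succeq I$ forces $P_{12}=0$. So $P_0$ is the only feasible matrix. Since $K^\star(P_0)=K_0$, every run that starts in $\mathcal E_{P_0}^1$ has $P_t=P_0$ and $K_t=K_0$ for all $t$. However,

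$$P_\infty=\operatorname{diag}(51/16,\,3),\qquad K_\infty=\begin{bmatrix}-3/8&0\end{bmatrix}.$$

The norm in (9) equals $1/68$, so all the inequalities in (9) hold strictly. Every program is feasible and every improvement step is a full step, yet the iterates do not converge to the LQR solution.

## 7 Concluding Remarks

When $\kappa\lambda^N<1$ and each gain has a feasible evaluation at the moment it is engaged, safety and exponential stability follow directly from the constraints of that evaluation. The objective and the improvement rule can therefore be changed freely, provided feasibility is kept. Safety under evaluation after use and convergence to the LQR solution both need hypotheses beyond those of [1]. Theorems 2 and 3 supply such hypotheses. A natural next step is to include exploration noise in the closed loop.

## References

[1] A. Chakrabarty, R. Quirynen, C. Danielson, and W. Gao, "Approximate dynamic programming for linear systems with state and input constraints," *European Control Conference*, 2019. Numbering follows the full version, arXiv:1906.11369.

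[2] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Automat. Control*, vol. 16, pp. 382–384, 1971.

[3] A. Chakrabarty, C. Danielson, and Y. Wang, "Data-driven optimal tracking with constrained approximate dynamic programming for servomotor systems," *IEEE Conference on Control Technology and Applications*, pp. 352–357, 2020.

[4] M. V. Kothare, V. Balakrishnan, and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, pp. 1361–1379, 1996.

[5] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Automat. Control*, vol. 41, pp. 1413–1431, 1996.

[6] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," *IEEE Conference on Decision and Control*, 1999.

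[7] M. Nakamura, K. Ito, and H. Ishii, "Online switching control as learning with experts," arXiv:2611.18352, 2026.

[8] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Automat. Control*, vol. 44, pp. 648–654, 1999.

[9] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[10] K. Krauth, S. Tu, and B. Recht, "Finite-time analysis of approximate policy iteration for the linear quadratic regulator," arXiv:1905.12842, 2019.

[11] B. Pang and Z.-P. Jiang, "Robust reinforcement learning: A case study in linear quadratic regulation," arXiv:2008.11592, 2020.

[12] B. Song, C. Wu, and A. Iannelli, "Convergence and robustness of value and policy iteration for the linear quadratic regulator," arXiv:2411.04548, 2024.

[13] C. Rodríguez, V. Sosa, and J. Becerril, "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097, 2026.

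[14] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.
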